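# A Short Proof of the Implicit Bias Bound for Asymmetric Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian noise injections make the gradient noise of a neural network skewed and heavy-tailed. Camuto et al. (2021) modelled this noise by an asymmetric stable process and bounded the gap between the long-run averages of the resulting recursion and the Gibbs measure. We give a shorter proof of their bound, with the same explicit dependence on the tail index and the skewness. We insert a cut-off Gibbs density into a single Fokker–Planck operator and estimate the residual by a midpoint rule. No Fourier transform, second stochastic differential equation or long-time gradient estimate is needed. We also show that the hypotheses as printed cannot hold together. Our proof discards the hypothesis responsible and works under assumptions that can be met.

## 1 Introduction

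Gaussian noise injections perturb the activations of a neural network during training. Camuto et al. (2021) modelled their effect on gradient descent by a stochastic differential equation (SDE) with asymmetric $\alpha$-stable noise. Under such noise the Gibbs measure is preserved by a non-local drift $b$, and the negative gradient is the crudest member of a family of finite-difference approximations $b_{h,K}$ to $b$. Their main result (Theorem 4.2) bounds the bias caused by using $b_{h,K}$.

Their proof extends the one that Şimşekli (2017) gave for symmetric noise, and we know of no other. It shows that the SDE with drift $b$ preserves the Gibbs measure, estimates the finite-difference error by Fourier inversion, and compares the semigroups of the two SDEs. The comparison needs a gradient estimate and a uniform bound on $b-b_{h,K}$, which contains the reciprocal of the Gibbs density.

Here we work with one SDE and apply its adjoint generator to the Gibbs density. The reciprocal cancels, and what remains is a quadrature error that Taylor's formula controls.

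Measuring the distance to an invariant law by a generator residual is a standard idea (Barbour, 1990; Mattingly et al., 2010). The first-order error of the Grünwald–Letnikov formula is known from Fourier analysis (Meerschaert & Tadjeran, 2004; Baeumer et al., 2015), as is the fact that it amounts to a shift of the nodes (Nasir et al., 2013). Our contribution is to combine the two through a cut-off and an elementary weighted estimate.

The statement itself needs some care. The printed hypotheses contradict each other (Proposition 3.1), so the printed theorem holds vacuously for every test function. We do not rely on this. We drop every hypothesis on $b$, make the smoothness and ergodicity hypotheses precise, and prove the same bound. For unbounded test functions we require ergodicity for the test function itself, and Proposition 3.2 shows that some such condition is necessary.

## 2 Background

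As in the original theorem, the dimension is one. We fix $1<\alpha<2$, $|\theta|<1$ and $\varepsilon>0$, and write
$$\gamma=\alpha-2,\qquad \beta=|\gamma|,\qquad c_\gamma=\frac1{2\cos(\gamma\pi/2)},\qquad \langle w\rangle=1+|w|,\qquad \omega(w)=1+\log\langle w\rangle .$$

**Stable Processes and Fractional Integrals.** Let $k_+(\xi)=\xi^{\beta-1}1_{\xi>0}/\Gamma(\beta)$ and $k_-(\xi)=k_+(-\xi)$, and set
$$k=c_\gamma[(1+\theta)k_++(1-\theta)k_-],\qquad \check k=c_\gamma[(1+\theta)k_+-(1-\theta)k_-].$$
The Riesz–Feller operator $\mathcal D^{\gamma,-\theta}$ is convolution with $k$.

Let $L_t$ be the centred stable Lévy process with $L_1\sim\mathcal S_\alpha(1,\theta,0)$. Its Lévy measure has tails $\frac{(1\pm\theta)(1-\alpha)}{2\Gamma(2-\alpha)\cos(\pi\alpha/2)}x^{-\alpha}=|k'(\pm x)|$ (Samorodnitsky & Taqqu, 1994), so its Lévy density is $k''$. For $u\in C_b^2$ with $u''$ integrable, two integrations by parts give
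$$k_\pm*u''(w)=\int\big[u(w-\xi)-u(w)+\xi u'(w)\big]\,k_\pm''(\xi)\,d\xi. \tag{2.1}$$

**Fractional Langevin Dynamics.** Let $\varphi\propto e^{-\varepsilon^{-\alpha}f}$ be the Gibbs density of the loss $f$, and let $\nu(g)=\int g\varphi$. For $h>0$ and an integer $K\ge0$, the truncated Grünwald–Letnikov operator is
$$\Delta u(w)=c_\gamma h^\beta\sum_{j=0}^K m_j\big[(1+\theta)u(w-jh)+(1-\theta)u(w+jh)\big],\qquad m_j=\frac{\Gamma(j+\beta)}{j!\,\Gamma(\beta)}.$$
The exact and approximate drifts are
$$b=\varepsilon^\alpha\,\frac{k*\varphi'}{\varphi},\qquad b_{h,K}=\varepsilon^\alpha\,\frac{\Delta\varphi'}{\varphi}.$$
The only SDE we use is
$$dX_t=b_{h,K}(X_t)\,dt+\varepsilon\,dL_t. \tag{2.2}$$
We write $P_t$ for its semigroup, $\tilde\pi$ for an invariant law, and $\tilde\nu(g)=\int g\,d\tilde\pi$. Its generator is
$$\mathcal Lu(w)=b_{h,K}(w)u'(w)+\varepsilon^\alpha\int\big[u(w+\xi)-u(w)-\xi u'(w)\big]k''(\xi)\,d\xi .$$
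By Fubini's theorem and (2.1), $\int\psi\,\mathcal Lu=\int u\,\mathcal L^*\psi$ for $u\in C_b^2$ and $\psi\in C_c^2$, where
$$\mathcal L^*\psi=\varepsilon^\alpha k*\psi''-(b_{h,K}\psi)'. \tag{2.3}$$

**Sample Averages.** Take step sizes $\eta_n$, independent copies $Z_n$ of $L_1$, and a starting point $\tilde w_0$. The Euler scheme and its averages are
$$\tilde w_{n+1}=\tilde w_n+\eta_{n+1}b_{h,K}(\tilde w_n)+\varepsilon\eta_{n+1}^{1/\alpha}Z_{n+1},\qquad \tilde\nu_N(g)=\frac1{H_N}\sum_{n=1}^N\eta_ng(\tilde w_n),\qquad H_N=\sum_{n=1}^N\eta_n .$$

## 3 The Implicit Bias of the Approximate Dynamics

**The Assumptions.** Appendix A compares the following with the original hypotheses.

**Assumption 3.1.** $\varphi\in C^4$, and $|\varphi^{(j)}(w)|\le B\langle w\rangle^{-5}$ for $0\le j\le4$.

**Assumption 3.2.**

(i) The steps $\eta_n$ decrease to $0$, and $H_N\to\infty$.

(ii) There is a positive $V\in C^2$ with $V(w)\to\infty$ as $|w|\to\infty$, $|V'|\le C\sqrt V$ and $V''$ bounded. For some $a\in(0,1]$ and $c_0>0$, it satisfies $b_{h,K}^2\le CV^a$ and $b_{h,K}V'\le C-c_0V^a$.

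(iii) The SDE (2.2) is geometrically ergodic: for some $c\ge2$, $q\ge0$, $\lambda>0$ and all bounded measurable $g$,
$$|P_tg(w)-\tilde\nu(g)|\le c\langle w\rangle^qe^{-\lambda t}\|g\|_\infty .$$

Ergodicity enters the bound through one number.

**Definition 3.1.** A $\tilde\pi$-integrable function $g$ *mixes with constant $M>0$* if, for all $w$,
$$|g(w)-\tilde\nu(g)|\le M\langle w\rangle,\qquad \int_0^\infty|P_tg(w)-\tilde\nu(g)|\,dt\le M\omega(w).$$

Under (iii), every bounded $g$ mixes. Indeed, integrating $\min(2,c\langle w\rangle^qe^{-\lambda t})$ over $t$ shows that we may take $M=2\|g\|_\infty\big(1+(1+q+\log c)/\lambda\big)$.

**The Bias Bound.** Put $\delta=h+1/(hK)$, and fix $\sigma$ with $1<\sigma<\min(\alpha,3-\alpha)$. We first bound the bias of the invariant law.

**Theorem 3.1.** *Let Assumption 3.1 hold. Suppose that $w\,b_{h,K}(w)/(1+w^2)$ is bounded above and that (2.2) has an invariant law $\tilde\pi$. If $g$ mixes with constant $M$, then*
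$$|\nu(g)-\tilde\nu(g)|\le C_*BM\varepsilon^\alpha|\gamma|\big(|\theta|+|\tan(\gamma\pi/2)|\big)h+C_1M\min(1,\delta)^\sigma ,$$
*where $C_*$ is an absolute constant and $C_1$ depends only on $\alpha,\sigma,\varepsilon,B$.*

Under (iii) this is a bound in total variation. Its truncation term $(hK)^{-\sigma}$ is of smaller order than $1/(hK)$. The bound of Camuto et al. follows.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold. Let $g$ have a bounded derivative and mix with constant $M$; mixing is automatic when $g$ is bounded. Then, almost surely, $\tilde\nu_N(g)$ converges and*
$$\Big|\nu(g)-\lim_{N\to\infty}\tilde\nu_N(g)\Big|\le\frac{\tilde C}{4\pi(|\gamma|+2)}\Big[|\theta||\gamma|+|\tan(\gamma\pi/2)||\gamma|\Big]h+\frac{(1+\theta)C_0'+(1-\theta)C_0''}{hK}+\mathcal O(h^2).$$
*Here $\tilde C=24\pi C_*BM\varepsilon^\alpha$, and the other constants depend only on $\alpha,\varepsilon,B,M$.*

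The proof has three steps.

1. For a compactly supported $\psi$ close to $\varphi$, the bias is at most $M\int\omega|\mathcal L^*\psi|$, up to a small tail term.
2. We take $\psi$ to be $\varphi$ cut off at distance of order $1/\delta$. Up to cut-off terms, $\mathcal L^*\psi$ is then $\varepsilon^\alpha(k*\varphi''-\Delta\varphi'')$.
3. Each weight $m_j$ is exactly the $k_+$-mass of an interval centred near $j+\beta/2$. So $\Delta$ is a midpoint rule whose nodes are displaced by $|\gamma|h/2$, and this displacement produces the first term of the bound.

**The Scope of the Bound.** The next two results explain our choice of hypotheses. Neither is used in the proofs of the theorems.

**Proposition 3.1.** *If $|\varphi'(w)|\le Ce^{-|w|}$, then $b(w)\le-c'w^{-\alpha}e^{w}$ for some $c'>0$ and all large $w$. Consequently $b$ cannot satisfy the Lyapunov condition (ii), and Assumptions E.1 and G.1(ii) of Camuto et al. (2021) are incompatible.*

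For symmetric noise and radial potentials, this growth of $b$ was found by Huang et al. (2021, Lemma 2.4).

**Proposition 3.2.** *Fix $\alpha,\theta$ and $\varepsilon=1$. For every large integer $R$, let $h=1/R$ and $K=R^2$. There is a loss for which Assumptions 3.1 and 3.2(ii)–(iii) hold with $B,c,q,\lambda$ independent of $R$. For these losses there are unbounded functions $g_R$ with $\sup_R\|g_R'\|_\infty<\infty$ and*
$$|\nu(g_R)-\tilde\nu(g_R)|\ge c'R^{1-\alpha},$$
*where $c'>0$ is independent of $R$.*

Here $\delta=2/R$. So our assumptions can be met as $\delta\to0$, with uniform constants in Theorem 3.2 for bounded $g$. Since $R^{1-\alpha}\gg\delta$, a bound on $g'$ cannot replace the mixing constant when $g$ is unbounded.

## 4 Conclusion

The implicit bias bound follows from one Fokker–Planck identity and a midpoint rule. Its factor $|\gamma|$ comes from the displacement of the quadrature nodes. The terms $|\theta|$ and $|\tan(\gamma\pi/2)|$ come from the even and odd parts of the kernel $\check k$. Like the original, the result is an upper bound whose constants depend on the rate of ergodicity. Estimating that rate from the loss alone is a natural next question.

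# Supplementary Document

Section A relates our setting to the original one. Sections B and C.1 prove Theorem 3.1, and Section C.2 passes to sample averages. Sections C.3 and C.4 prove the two propositions.

## A Overview of the Assumptions

The labels E.1, G.1 and G.5 refer to Camuto et al. (2021).

- **Tails.** Assumption E.1 asks that $\varphi'\in C^4$ and that $|\varphi'(w\pm jh)|\le Ce^{-jh}$ for $j>K$. A constant uniform in $w$ would force $\varphi'=0$. With $C$ locally bounded in $w$, the condition says $|\varphi'(w)|\le Ce^{-|w|}$, which agrees with the authors' description of it.

- **Smoothness.** We read $C^4$ as including bounded derivatives. The original proof also needs global control, because it deduces Fourier decay from this hypothesis. The Landau–Kolmogorov inequality $\|u^{(i)}\|_\infty\le C\|u\|_\infty^{1-i/4}\|u^{(4)}\|_\infty^{i/4}$ on half-lines, applied to $u=\varphi'$, then gives $|\varphi^{(j)}(w)|\le Ce^{-|w|/4}$ for $j\le4$. Assumption 3.1 is weaker than this.

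- **Steps and stability.** Assumption 3.2(i)–(ii) is Assumption G.1(i)–(ii) with the condition on $b$ removed.

- **Ergodicity.** Assumption G.1(iii) asks for geometric ergodicity of both SDEs, and Lemma G.5 uses it uniformly in the starting point. We assume it for (2.2) only and allow polynomial dependence on the starting point. The mixing condition for unbounded $g$ is our addition.

- **Weights.** The weights are defined there as the coefficients of $(1-z)^\gamma$, which are our $m_j$. The displayed formula carries an extra factor $(-1)^j$, but the proof uses the power series. We count the term $j=0$ in both one-sided sums, as Corollary E.1 does.

## B Fractional Integration and the Approximation Scheme

In this section and in Section C.1, constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha,\sigma,B$. Put $\|u\|_n=\max_{i\le n}\sup_w\langle w\rangle^3|u^{(i)}(w)|$. Splitting the integral at $|\xi|=|w|/2$ shows that
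$$\int\langle w-\xi\rangle^{-3}\langle\xi\rangle^{-r}d\xi\lesssim\langle w\rangle^{-r}\qquad(0\le r\le3). \tag{B.1}$$

**Lemma B.1.** *For $n=1,2$ we have $|k_\pm*u^{(n)}(w)|\lesssim\|u\|_n\langle w\rangle^{1-\alpha-n}$.*

*Proof.* Write $k_\pm=k_1+k_2$, where $k_1$ is integrable and supported in $[-1,1]$, and $k_2$ is smooth with $|k_2^{(n)}(\xi)|\lesssim\langle\xi\rangle^{1-\alpha-n}$. Then $k_\pm*u^{(n)}=k_1*u^{(n)}+k_2^{(n)}*u$. The first term is $O(\|u\|_n\langle w\rangle^{-3})$, and (B.1) bounds the second. ∎

All our error terms will be dominated by
$$\rho(w)=\delta^\sigma\langle w\rangle^{\sigma-1-\alpha}.$$
Since $\sigma<\alpha$, we have $\int\omega\rho\lesssim\delta^\sigma$.

**Lemma B.2.** *If $\delta\le1$ and $|w|\le1/(2\delta)$, then*
$$\Big|\Delta u(w)-k*u(w)-\tfrac{\beta h}2\,\check k*u'(w)\Big|\lesssim\|u\|_2\,\rho(w).$$

*Proof.* Assume $\|u\|_2=1$. Define $t_0=0$ and $t_j^\beta=\Gamma(j+\beta)/\Gamma(j)$ for $j\ge1$, and let $I_j=[ht_j,ht_{j+1}]$. These intervals tile $[0,\infty)$, and
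$$\int_{I_j}k_+=h^\beta\,\frac{t_{j+1}^\beta-t_j^\beta}{\Gamma(1+\beta)}=h^\beta m_j .$$
The expansion $\Gamma(j+\beta)/\Gamma(j)=j^\beta\big(1+\frac{\beta(\beta-1)}{2j}+O(j^{-2})\big)$ (Tricomi & Erdélyi, 1951) gives $t_j=j+\frac{\beta-1}2+O(1/j)$. For $j\ge1$, the kernel $k_+$ varies on $I_j$ by a factor $1+O(1/j)$. Hence, for every $j\ge0$, the barycentre of $k_+$ on $I_j$ is $jh+\frac{\beta h}2+O\big(\frac h{1+j}\big)$.

For $\xi\in I_j$, Taylor's formula gives
$$\big(u+\tfrac{\beta h}2u'\big)(w-\xi)=u(w-jh)+\big(jh+\tfrac{\beta h}2-\xi\big)u'(w-jh)+O\big(h^2\langle w-\xi\rangle^{-3}\big).$$
Integrate against $k_+$ over $I_j$ and sum over $j$, using $\frac h{1+j}\asymp\frac{h^2}{h+\xi}$ on $I_j$. For every real $w$ we obtain
$$\begin{aligned}\Big|h^\beta\sum_{j\ge0}m_ju(w-jh)-k_+*\big(u+\tfrac{\beta h}2u'\big)(w)\Big|&\lesssim h^2\int_0^\infty\Big(1+\frac1{h+\xi}\Big)\frac{\xi^{\beta-1}\,d\xi}{\langle w-\xi\rangle^{3}}\\&\lesssim h^{1+\beta}\langle w\rangle^{-3}+h^2\langle w\rangle^{1-\alpha}.\end{aligned} \tag{B.2}$$
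The last step splits the integral at $\xi=1$ and uses (B.1).

Now let $|w|\le1/(2\delta)$, so that $|w|\le hK/2$. Since $m_j\asymp j^{\beta-1}$, the terms with $j>K$ total at most a constant times
$$h^\beta\sum_{j>K}j^{\beta-1}(jh)^{-3}\lesssim(hK)^{-1-\alpha}\le\delta^{1+\alpha}.$$
This and (B.2) are both $O(\rho(w))$, because $h\le\delta$, $\delta\langle w\rangle\le3/2$ and $\sigma<1+\beta<2$. Reflection gives the same estimate for the sum over $u(w+jh)$, with $k_-$ in place of $k_+$ and $-u'$ in place of $u'$. Adding the two with weights $c_\gamma(1\pm\theta)$ proves the lemma. ∎

## C Postponed Proofs

### C.1 Proof of Theorem 3.1

The drift is $C^3$, and $W=\sqrt{1+w^2}$ satisfies $\mathcal LW\le CW$. So (2.2) does not explode, and $P_tW\le e^{Ct}W$. Subtracting a constant, we assume $\tilde\nu(g)=0$. Since $|\nu(g)|\le M\int\langle w\rangle\varphi\lesssim M$, we may also assume $\delta\le1$. Write $\|u\|_\omega=\int\omega|u|$.

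**Step 1: the residual controls the bias.** For $\psi\in C_c^2$ we have
$$\int\psi\,(P_Tg-g)=\int_0^T\!\!\int(\mathcal L^*\psi)\,P_tg\;dw\,dt. \tag{C.1}$$
If $g\in C_c^\infty$ and the drift lies in $C_b^3$, then $P_tg\in C_b^2$, and (C.1) is the backward equation $\partial_tP_tg=\mathcal LP_tg$ integrated against $\psi$. For our drift, modify it outside $[-n,n]\supset\operatorname{supp}\psi$ and let $n\to\infty$. This leaves $\mathcal L^*\psi$ unchanged, and the modified $P_tg$ converge boundedly by non-explosion. By Lemma B.1, $\mathcal L^*\psi$ decays like $|w|^{-1-\alpha}$. So both sides of (C.1) integrate $g$ against finite signed measures with finite first moments, and the identity extends to all measurable $g$ of at most linear growth.

Since $g$ mixes, $\int\psi P_Tg$ is integrable in $T$, so it tends to zero along a sequence $T\to\infty$. Therefore
$$\Big|\int\psi g\Big|\le M\|\mathcal L^*\psi\|_\omega. \tag{C.2}$$

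**Step 2: the residual of the cut-off Gibbs density.** Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Put $\chi(w)=\chi_0(\delta w)$ and $\psi=\chi\varphi$. Assumption 3.1 gives
$$\|\psi-\varphi\|_2\lesssim\delta^2,\qquad\int|\psi-\varphi|\,|g|\lesssim M\delta^2. \tag{C.3}$$
The density cancels in $b_{h,K}\psi=\varepsilon^\alpha\chi\,\Delta\varphi'$, so (2.3) becomes
$$\varepsilon^{-\alpha}\mathcal L^*\psi=k*(\psi-\varphi)''+(1-\chi)\,k*\varphi''-\chi'\,\Delta\varphi'-\chi\,(\Delta\varphi''-k*\varphi'').$$
We take the four terms in order.

- The first is $O(\delta^2\langle w\rangle^{-1-\alpha})=O(\rho)$, by Lemma B.1 and (C.3).
- The second vanishes unless $\delta|w|\ge\frac14$. There it is $O(\langle w\rangle^{-1-\alpha})=O(\rho)$, by Lemma B.1.
- The third vanishes unless $\frac14\le\delta|w|\le\frac12$. There $|\chi'|\lesssim\delta$, and the two lemmas give $|\Delta\varphi'|\lesssim\delta^\alpha$. So it is $O(\delta^{1+\alpha})=O(\rho)$.
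- The fourth is $-\frac{\beta h}2\chi\,\check k*\varphi'''+O(\rho)$, by Lemma B.2.

With (C.2) and (C.3), this gives
$$|\nu(g)|\le M\varepsilon^\alpha\,\frac{\beta h}2\,\|\check k*\varphi'''\|_\omega+C_1M\delta^\sigma. \tag{C.4}$$

**Step 3: the coefficient of $h$.** Apply (2.1) to $u=\varphi'$ to get
$$\check k*\varphi'''=\frac{c_\gamma\alpha(1-\beta)}{\Gamma(\beta)}\int_0^\infty(\theta E_\xi+F_\xi)\,\xi^{\beta-3}d\xi,$$
where
$$E_\xi=u(\cdot-\xi)+u(\cdot+\xi)-2u,\qquad F_\xi=u(\cdot-\xi)-u(\cdot+\xi)+2\xi u'.$$
In this step $C$ denotes absolute constants. Translation by $\xi$ multiplies $\|\cdot\|_\omega$ by at most $\omega(\xi)\le2\langle\xi\rangle^{1/2}$. With Taylor's formula for $\xi\le1$, this gives
$$\|E_\xi\|_\omega\le CB\min(\xi^2,\xi^{1/2}),\qquad\|F_\xi\|_\omega\le CB\min(\xi^3,\xi).$$
Integrating and using $1/\Gamma(\beta)\le2\beta$, we find
$$\|\check k*\varphi'''\|_\omega\le CB\,\frac{\beta(1-\beta)}{\cos(\pi\beta/2)}\Big(\frac{|\theta|}\beta+\frac1{1-\beta}\Big)\le CB\big(|\theta|+\tan(\pi\beta/2)\big),$$
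because $1-\beta\le\cos(\pi\beta/2)$ and $\beta\le\sin(\pi\beta/2)$. Inserting this in (C.4) proves the theorem. ∎

### C.2 Proof of Theorem 3.2

Like the original proof, we take the convergence of the Euler scheme from Panloup (2008, Theorem 2 and inequality (15)). We need the following case, which says nothing about the Gibbs measure.

> Suppose that the drift is locally Lipschitz, that Assumption 3.2(i)–(ii) holds with $a=1$, and that (2.2) has a unique invariant law. Let $\frac12<p<\frac\alpha2$. Then $\sup_n\mathbb E\,V^p(\tilde w_n)<\infty$, and $H_N^{-1}\sum_{n=1}^N\eta_ng(\tilde w_{n-1})\to\tilde\nu(g)$ almost surely for each continuous $g=o(V^{p/2})$.

**The limit.** We check the hypotheses of this result. The constants in this check do not enter the bound. Uniqueness of $\tilde\pi$ follows from (iii).

By (ii), $|b_{h,K}(w)|\le C\langle w\rangle^a$. If $a<1$, the process started at $w$ stays in $[w/2,2w]$ until time $\log^2w$, with probability tending to $1$ as $w\to\infty$. By (iii) that probability tends to $0$, so $a=1$. For large $|w|$ we then have $c_0V/2\le|b_{h,K}V'|\le C\sqrt V\,|V'|$. Thus $|(\sqrt V)'|$ is bounded below there, and $V$ grows quadratically.

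For $t\le1$ and $X_0=w$ we have $\mathbb E|X_t-w|\le C(t\langle w\rangle+1)$. As $g'$ is bounded, $|P_tg(w)-g(w)|$ obeys the same estimate. Averaging over $0\le t\le\langle w\rangle^{-1/2}$ and using the mixing condition gives
$$|g(w)-\tilde\nu(g)|\le C\langle w\rangle^{1/2}\omega(w)=o(V^{p/2}).$$
So Panloup's result applies. The shift of index is harmless, because $\sum_n(\eta_n-\eta_{n+1})|g(\tilde w_n)|$ has finite expectation. Hence $\tilde\nu_N(g)\to\tilde\nu(g)$ almost surely.

**The bound.** Apply Theorem 3.1 and call its first term $\Lambda h$. We have $\min(1,\delta)^\sigma\le4h^\sigma+2/(hK)$. Since $1<\sigma<2$, Young's inequality gives $4C_1Mh^\sigma\le\Lambda h+\mathcal O(h^2)$. Therefore
$$|\nu(g)-\tilde\nu(g)|\le2\Lambda h+\frac{2C_1M}{hK}+\mathcal O(h^2).$$
Since $4\pi(|\gamma|+2)\le12\pi$, this implies the stated bound with $C_0'=C_0''=C_1M$. ∎

### C.3 Proof of Proposition 3.1

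Since $\varphi$ is integrable, it is also $O(e^{-|w|})$. For $w\ge2$, integration by parts gives
$$k*\varphi'(w)=\int_{-\infty}^{w/2}k'(w-y)\varphi(y)\,dy+k(w/2)\varphi(w/2)+\int_{w/2}^\infty k(w-y)\varphi'(y)\,dy. \tag{C.5}$$
The last two terms are $O(e^{-w/2})$. The first integrand is negative, and the range $|y|\le1$ alone contributes at most $-c'w^{-\alpha}$. Dividing by $\varphi(w)$ gives the claim. Condition (ii) for $b$ would instead force $|b(w)|\le C\langle w\rangle$. ∎

### C.4 Proof of Proposition 3.2

All constants in this section are independent of $R$.

**The loss.** For $w\ge R$, define $v(w)$ by
$$e^{v}(1+v/K)=R^{1-\beta}w .$$
For large $R$ we have $2\le v\le w$ and $0<v'\le1/w$, and the higher derivatives of $v$ are bounded. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $f$ be even, with $f(0)=0$ and
$$f'(w)=\zeta(w/R)\,w+\big(1-\zeta(w/R)\big)\,v(w)/R\qquad(w\ge0).$$
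Then $f'\ge v/R$ on $[R,\infty)$, $f(w)\ge\sqrt w$ for $w\ge2$, and $|f^{(j)}|\lesssim\langle w\rangle$ for $1\le j\le4$. So Assumption 3.1 holds uniformly. By Lemmas B.1 and B.2, $b_{h,K}$ and $b_{h,K}'$ are bounded on each compact set, uniformly for large $R$.

**The drift.** We claim that, for a fixed $w_0$,
$$-b_{h,K}(w)/w\gtrsim1\quad(|w|\ge w_0),\qquad|b_{h,K}(w)|\lesssim|w|\quad(|w|\ge4R). \tag{C.6}$$
By reflection it suffices to take $w>0$. The terms $\varphi'(w+jh)$ are negative, so the first claim follows from $S\gtrsim w$, where
$$S=-h^\beta\sum_{j\le K}m_j\,\varphi'(w-jh)/\varphi(w).$$

- Let $w_0\le w\le R$. Including the terms with $j>K$ decreases $S$. Then (B.2), Lemma B.1, and (C.5) with $k_+$ in place of $k$ give $S\varphi(w)\ge c'w^{-\alpha}-O(w^{-4}+hw^{-\alpha})$. So $S\gtrsim w^{-\alpha}e^{w^2/2}\gtrsim w$ when $w_0$ and $R$ are large.

- Let $R\le w\le2R$. Every term of $S$ is non-negative, and those with $jh\le1$ already give $S\gtrsim w$.

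- Let $w\ge2R$. On $[w-R,w+R]$ the function $v$ differs from $v=v(w)$ by at most $1$. Hence
$$S\gtrsim\frac vR\,h^\beta\sum_{j\le K}m_je^{jv/K}\asymp\frac vR\,h^\beta K^{\beta-1}e^v\Big(1+\frac Kv\Big)=w ,$$
where the sum is estimated by splitting it at $j=K/2$.

For $w\ge4R$ we have $f'=v/R$ throughout $[w-R,w+R]$, so the last estimate is two-sided. Moreover $|\varphi'(w+jh)|\le2v\varphi(w)/R$ there, so the other sum in the drift is also $O(w)$. This proves (C.6), and (ii) follows for each $R$ with $V=1+w^2$ and $a=1$.

**Ergodicity.** We use Harris' theorem in the form of Hairer & Mattingly (2008, Theorems 1.2 and 1.3). Suppose that a Markov kernel $P$ satisfies $PW\le rW+D$ with $r<1$. Suppose also that $P(w,\cdot)\ge p_0\mu$ on $\{W\le A\}$, for a probability measure $\mu$, some $p_0>0$ and some $A>2D/(1-r)$. Then $P$ has a unique invariant law and contracts a $W$-weighted total variation distance, with constants depending only on $r,D,A,p_0$.

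By (C.6), $W=\sqrt{1+w^2}$ satisfies $\mathcal LW\le C_2-c_2W$. So the drift condition holds for every $P_\tau$, with $A=3C_2/c_2$.

For the minorisation, split off from $L$ an independent compound Poisson process with jumps uniform on $[-A-3,A+3]$. This is possible because $k''$ is bounded below there. Choose $\tau$ so small that $\tau|b_{h,K}|\le1$ on $[-2A-6,2A+6]$ and that the remaining noise stays in $[-1,1]$ until time $\tau$ with probability at least $\frac12$.

Start from $|w|\le A$, and suppose that this event occurs and that there is exactly one compound Poisson jump $J$. Then $|X_\tau-w-J|\le2$. So, given the jump time and the remaining noise, the map $J\mapsto X_\tau$ covers $[-1,1]$, and it is uniformly Lipschitz by Grönwall's inequality. Hence $P_\tau(w,\cdot)$ dominates a fixed multiple of Lebesgue measure on $[-1,1]$. Harris' theorem now gives (iii) with $q=1$ and uniform $c,\lambda$, as well as $\tilde\nu(W)\le C_2/c_2$.

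**The lower bound.** Fix a smooth non-decreasing $\Psi_0$ equal to $0$ on $(-\infty,4]$ and to $1$ on $[5,\infty)$. Let $\Psi'(w)=\Psi_0(w/R)$ and $g_R(w)=w\Psi'(w)$. Then $\|g_R'\|_\infty\lesssim1$ and $\nu(g_R)\lesssim R^{-3}$.

The jump part of $\mathcal L\Psi(w)$ is $\int\Psi''(w+\xi)k(\xi)\,d\xi$. It is non-negative, and at least $k(6R)$ for $|w|\le R$. For large $R$ we have $\tilde\pi([-R,R])\ge\frac12$. Since $\tilde\pi$ has a finite first moment, stationarity gives $\tilde\nu(\mathcal L\Psi)=0$. With (C.6), this yields
$$\tilde\nu(g_R)\gtrsim\tilde\nu(-b_{h,K}\Psi')\ge\tfrac12k(6R)\gtrsim R^{1-\alpha}.\qquad∎$$
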